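# A short proof of the matroid representation theorem for clique complexes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kashiwabara, Okamoto & Uno proved that the clique complex of a finite graph is the intersection of $k$ matroids exactly when $k$ partitions into stable sets cover all non-adjacent pairs of vertices. We give a direct proof of this theorem, for every $k\ge 1$, which uses no circuits and no lemmas. Each matroid colors a vertex by the set of vertices with which it forms an independent pair. One application of the augmentation axiom shows that the color classes are the required partitions. We also reprove, without edge-coloring theorems, their result that the worst graph with $n\ge2$ vertices needs exactly $n-1$ matroids.

**Keywords:** Clique complex, Equivalence covering, Independence system, Matroid intersection, Partition matroid

## 1 Introduction

The cliques of a graph are closed under taking subsets, so they form an independence system, called the clique complex. Like every finite independence system, it is an intersection of matroids. The number of matroids matters in optimization: by Jenkyns [4] and Korte & Hausmann [6], if $k$ matroids suffice, then the greedy algorithm finds a clique of at least $1/k$ times the maximum weight.

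Kashiwabara, Okamoto & Uno [5, Theorem 3.3] characterized the graphs for which $k$ matroids suffice, and showed that the $k$ matroids can always be chosen to be partition matroids. Theirs is the only proof of the full statement that we know. Earlier, Fekete, Firla & Spille [3, Theorem 5] had treated the special case of matching complexes. Both papers argue with circuits. Aharoni, Berger, Guo & Kotlar [1, Proposition 1.5] give a short proof that every clique complex is an intersection of partition matroids. They spend one matroid on each non-adjacent pair, so their argument does not preserve $k$.

In this paper, we prove the full theorem from the definition of a matroid. The proof in [5] first replaces the given matroids by partition matroids, then computes circuits to see that the intersection has not changed, and finally extracts a condition on pairs of vertices. We define $k$ colorings by an explicit formula and check that condition directly. As a result, the circuit computations and the four supporting lemmas are not needed.

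The fact about matroids behind both proofs is classical. Our color classes turn out to be the parallel classes (see Oxley [8]), which are also the classes used in [5]. The same three-element instance of augmentation occurs in [5, Lemmas 2.1 and 6.1], and the restriction to sets of size at most two occurs in [5, Theorem 6.2]. Grouping vertices with equal neighborhoods ("twins") is a standard device in graph theory. Our contribution is a shorter route from these ingredients to the theorem.

Section 2 fixes the terminology. Section 3 contains the proof and compares it with the original one. Section 4, which is not needed for the main theorem, shortens the proof of the extremal result of [5]. Section 5 closes with a remark on computational complexity.

## 2 Preliminaries

### 2.1 Graphs

A graph $G=(V,E)$ is finite and simple, with $V\neq\emptyset$, and $\overline G$ is its complement. A set of vertices is a *clique* if its elements are pairwise adjacent, and *stable* if they are pairwise non-adjacent. In particular, every set of size at most one is a clique. A *stable-set partition* of $G$ is a partition of $V$ whose classes are stable.

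### 2.2 Independence systems and matroids

An *independence system* on $V$ is a non-empty family $\mathcal I$ of subsets of $V$ that is closed under taking subsets. It is a *matroid* if it satisfies the *augmentation axiom*: whenever $X,Y\in\mathcal I$ and $|X|>|Y|$, some $z\in X\setminus Y$ has $Y\cup\{z\}\in\mathcal I$.

For a partition $\mathcal P$ of $V$, the *partition matroid* $\mathcal I(\mathcal P)$ consists of the sets with at most one element in each class. It is a matroid: it is clearly an independence system, and if $X,Y\in\mathcal I(\mathcal P)$ and $|X|>|Y|$, then $X$ has an element in a class missed by $Y$, which can be added to $Y$.

## 3 Clique complexes and the proof of the main theorem

Let $\mathfrak C(G)$ be the family of cliques of $G$, and let $\mu(G)$ be the least $k\ge1$ such that $\mathfrak C(G)$ is the intersection of $k$ matroids on $V$. Repetitions are allowed, among matroids as well as among partitions.

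**Theorem 3.1** (Kashiwabara, Okamoto & Uno [5]). *For a graph $G=(V,E)$ and an integer $k\ge1$, the following statements are equivalent.*

(1) *$\mathfrak C(G)$ is the intersection of $k$ matroids.*

(2) *$G$ has stable-set partitions $\mathcal P^{(1)},\dots,\mathcal P^{(k)}$ satisfying*

> **Condition P:** *two distinct vertices are non-adjacent if and only if they share a class in at least one $\mathcal P^{(i)}$.*

*Moreover, any partitions as in* (2) *satisfy $\mathfrak C(G)=\bigcap_{i=1}^k\mathcal I(\mathcal P^{(i)})$.*

The idea is to color each vertex by the set of its partners in independent pairs. For example, let $G$ be the path $abcd$. Its clique complex is $\mathcal I_1\cap\mathcal I_2$, where $\mathcal I_1$ consists of all sets of size at most two except $\{a,d\}$, and $\mathcal I_2$ of all such sets except $\{a,c\}$ and $\{b,d\}$. The colors are as follows.

| | $a$ | $b$ | $c$ | $d$ |
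|---|---|---|---|---|
| $\mathcal I_1$ | $\{b,c\}$ | $\{a,c,d\}$ | $\{a,b,d\}$ | $\{b,c\}$ |
| $\mathcal I_2$ | $\{b,d\}$ | $\{a,c\}$ | $\{b,d\}$ | $\{a,c\}$ |

Two vertices agree in some row precisely when they are non-adjacent.

*Proof of Theorem 3.1.* "(1) ⇒ (2)." Let $\mathfrak C(G)=\bigcap_{i=1}^k\mathcal I_i$ with each $\mathcal I_i$ a matroid. Put
$$N_i(v):=\{w\in V\setminus\{v\}\mid \{v,w\}\in\mathcal I_i\},$$
and let $\mathcal P^{(i)}$ be the partition of $V$ according to the value of $N_i$. Consider distinct vertices $u,v$.

If they are adjacent, then $v\in N_i(u)\setminus N_i(v)$ for every $i$. So they never share a class, and all classes are stable.

If they are non-adjacent, then $\{u,v\}\notin\mathcal I_i$ for some $i$. Given $w\in N_i(u)$, augment the clique $\{v\}\in\mathcal I_i$ from $\{u,w\}\in\mathcal I_i$. The added element cannot be $u$, so $w\in N_i(v)$. Thus $N_i(u)\subseteq N_i(v)$, and equality holds by symmetry. So $u$ and $v$ share a class of $\mathcal P^{(i)}$.

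"(2) ⇒ (1)" and the last assertion. By Condition P, a set is a clique if and only if no two of its elements share a class in any $\mathcal P^{(i)}$, that is, if and only if it belongs to every matroid $\mathcal I(\mathcal P^{(i)})$. □

The last paragraph is the routine direction; compare the end of the proof of [3, Theorem 5].

For comparison, the proof in [5] rests on the following steps:

- parallelism is an equivalence relation (Lemma 2.1 there);
- the circuits of a clique complex are the non-adjacent pairs (Lemma 3.1);
- circuits determine an independence system, and there are formulas for the circuits of an intersection and of a partition matroid;
- passing to partition matroids preserves the intersection (Lemma 3.4);
- $\mathfrak C(G)\subseteq\mathcal I(\mathcal P)$ exactly when $\mathcal P$ is a stable-set partition (Lemma 3.5).

The first step becomes the single augmentation above. The other four are not used.

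The remaining augmentation cannot be avoided. Take the graph on $\{u,v,w\}$ whose only edge is $\{u,w\}$. Its clique complex satisfies every instance of the augmentation axiom except $X=\{u,w\}$, $Y=\{v\}$, and no single partition satisfies Condition P. Hence the theorem would fail, already for $k=1$, if the case $|X|=2$, $|Y|=1$ were dropped from the axiom.

Since the proof of "(1) ⇒ (2)" never looks at a set with more than two elements, it gives a little more.

**Corollary 3.2.** *Let $\mathcal I$ be an independence system on $V$ which has the same sets of size at most two as $\mathfrak C(G)$. If $\mathcal I$ is the intersection of $k$ matroids, then so is $\mathfrak C(G)$.*

*Proof.* The proof of "(1) ⇒ (2)" applies word for word to matroids whose intersection is $\mathcal I$. Now use "(2) ⇒ (1)." □

When $\mathcal I$ has no larger sets, this is the only-if part of [5, Theorem 6.2].

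## 4 The extremal problem

Let $\mu(n)$ be the largest value of $\mu(G)$ among graphs with $n$ vertices.

**Theorem 4.1** ([5, Theorem 4.1]). *If $n\ge2$, then $\mu(n)=n-1$.*

The upper bound in [5] uses the chromatic index of complete graphs, Vizing's theorem, and a separate construction for odd $n$. We use the classical coloring of a pair by the sum of its labels, with one change: two non-adjacent vertices receive the same label. This works for both parities of $n$.

*Proof.* For the lower bound, take a clique on $n-1$ vertices together with an isolated vertex. Under Condition P, the isolated vertex shares a class with each of the other $n-1$ vertices. A stable set contains at most one of them, so $n-1$ partitions are needed. By Theorem 3.1, $\mu(n)\ge n-1$.

For the upper bound, let $G$ have $n$ vertices. If $G$ is complete, then $\mathfrak C(G)=2^V$ is a matroid. Otherwise, fix distinct non-adjacent vertices $x,y$. Choose labels $\ell:V\to\mathbb Z/(n-1)\mathbb Z$ such that $\ell(x)=\ell(y)=0$ and the other $n-2$ vertices receive distinct non-zero labels. For each residue $c$, let $H_c$ be the graph on $V$ formed by the edges $\{u,v\}$ of $\overline G$ with $\ell(u)+\ell(v)=c$. Let $\mathcal P^{(c)}$ be the partition of $V$ into the components of $H_c$.

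Every edge of $\overline G$ lies in some $H_c$. By Theorem 3.1, it therefore suffices to show that each component of $H_c$ is stable in $G$. This is clear for components with at most two vertices.

Along a path in $H_c$, the labels alternate between some $a$ and $c-a$, so a component carries at most two labels. A component with more than two vertices must therefore be $\{x,y,w\}$, where $\ell(w)=c\ne0$. Since $\ell(x)+\ell(y)\neq c$, the pair $\{x,y\}$ is not an edge of $H_c$. By connectedness, both $\{x,w\}$ and $\{y,w\}$ are. Thus $x,y,w$ are pairwise non-adjacent in $G$. □

Lovász, Nešetřil & Pultr [7] had earlier obtained the analogous bound for the product dimension, in which the partitions must also distinguish all vertices. We have not compared the construction above with their proof, and we claim no priority for it.

## 5 Concluding remarks

We have seen that the representation theorem for clique complexes depends only on how the given matroids behave on singletons and pairs.

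Condition P is also familiar in graph theory. The equivalence covering number $\operatorname{eq}(H)$ is the least number of subgraphs, each a disjoint union of complete graphs, that cover the edges of $H$ (see [2] for its history). In this language, Theorem 3.1 says that
$$\mu(G)=\max\{1,\operatorname{eq}(\overline G)\}.$$
Esperet, Gimbel & King [2, Theorem 15] showed that deciding whether $\operatorname{eq}(H)\le3$ is NP-complete, even for line graphs $H$. It follows that deciding whether $\mu(G)\le3$, whose complexity was left open in [5], is NP-complete as well.
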